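# Statistical Optimality of Newton-type Federated Learning under Arbitrary Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

The federated Newton method FedNewton is known to reach the optimal rate of kernel ridge regression when the local samples are large and the clients' covariance operators differ by less than the regularization parameter. That parameter tends to zero, so the guarantee excludes any fixed covariate shift. We remove both restrictions for every Hölder continuous feature map on a bounded subset of $\mathbb R^d$. Our method learns the global Hessian from aggregated gradients by reweighting a fixed set of anchor points. With $N$ examples in total, it attains the centralized learning rate in $O(\log^2N)$ rounds, and each client uploads $O(d\log^5N)$ gradients. These bounds do not depend on the number of clients, the local sample sizes, the data heterogeneity or the model heterogeneity. In the same setting, FedNewton and its damped or accelerated variants can need polynomially many rounds, even for $d=1$. We also show that the linear dependence on $d$ is necessary for protocols that use only aggregated gradients.

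## 1 Introduction

Federated learning (FL) fits one model to data that stay with their owners (McMahan et al., 2017). Clients may differ in their input distributions (data heterogeneity) and in their regression functions (model heterogeneity), and some may hold very few examples.

Our starting point is *Statistical Optimality of Newton-type Federated Learning with Heterogeneous Data*, cited as [FN]. Its algorithm, FedNewton, applies the local inverse Hessians to the global gradient and averages the results. With $N$ examples and regularization $\lambda=N^{-1/(2r+\gamma)}$, Theorem 4 of [FN] has the form

$$\|\bar f^t-f^*\|_2\lesssim\Upsilon^t\cdot(\text{initial error})+N^{-\frac r{2r+\gamma}}.$$

To obtain $\Upsilon<1$, it requires local samples of size at least of order $1/\lambda$ and covariance discrepancies at most of order $\lambda$. Thus the clients must become more alike as $N$ grows. The usual accelerated bounds tolerate a fixed discrepancy, but they cost about $\lambda^{-1/2}$ rounds. This raises a question: *can the optimal rate be reached with polylogarithmically many gradient messages when the clients are not similar?*

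We answer it affirmatively. Whatever the clients' distributions are, the Hessian is a nonnegative combination of the known operators $\phi(x)\otimes\phi(x)$. The server therefore only has to learn weights. This is an instance of the matrix-dictionary recovery problem of Jambulapati et al. (2023), on whose framework we build. Our contributions are as follows.

**1) The algorithm.** `AnchorNewton` learns a constant-factor spectral approximation of the global Hessian in $O(\log^2N)$ rounds. The number of rounds is independent of the number $n$ of anchors and of the feature dimension, and the number of gradients is linear in $\log n$. The main device is an ordered matrix product that can be advanced in one round per update.

**2) The statistical guarantee.** We obtain the rate of [FN] with contraction factor $1/2$, under arbitrary heterogeneity and for arbitrary local sample sizes. The one added assumption is a Hölder feature map on a bounded subset of $\mathbb R^d$. For general input spaces, an overlap condition on a single client suffices instead.

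**3) Lower bounds.** No method that only combines local gradients and local Hessian solves linearly has such a guarantee. Moreover, $\Omega(d)$ aggregated gradients are necessary.

The paper is theoretical, and all proofs are in the appendix.

## 2 Problem Setup

Client $j\in[m]$ holds a sample $\mathcal D_j$ of $N_j\ge1$ points drawn from $\rho_j$. All $N=\sum_jN_j\ge2$ observations are independent. Put $p_j=N_j/N$ and $\rho=\sum_jp_j\rho_j$. The target is the regression function $f^*$ of $\rho$, and $\|\cdot\|_2$ is the norm of $L^2(\rho_X)$.

All parties know a feature map $\phi:\mathcal X\to\mathcal H$, where $\mathcal H$ is a separable Hilbert space of dimension $M\le\infty$. As in [FN], $|y|\le B$ and $\|\phi(x)\|\le\kappa$ with $\kappa\ge1$. Write $f_w=\langle w,\phi(\cdot)\rangle$. For $\lambda\in(0,1]$, set

$$C_{\mathcal D}=\frac1N\sum_i\phi(x_i)\otimes\phi(x_i),\qquad b=\frac1N\sum_iy_i\phi(x_i),\qquad H=C_{\mathcal D}+\lambda I.$$

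The ridge objective has Hessian $H$ and global gradient $g(w)=Hw-b$. Local quantities $C_{\mathcal D_j},b_j,g_j$ are defined in the same way, so that $g=\sum_jp_jg_j$.

In one **round**, the server broadcasts a list of vectors and receives the global gradient at each of them. It does not need the individual $g_j$. Gradients provide products with $C_{\mathcal D}$, since for $v\ne0$

$$C_{\mathcal D}v=\|v\|\big(g(v/\|v\|)-g(0)\big)-\lambda v.\tag{1}$$

Our centralized reference is iterated ridge regression of order $q$:

$$w^{(0)}=0,\qquad w^{(i)}=H^{-1}(b+\lambda w^{(i-1)}),\qquad f_{\mathcal D,\lambda}=f_{w^{(q)}}.\tag{2}$$

For $q=1$ this is kernel ridge regression (KRR). Larger $q$ avoids the saturation of KRR for very smooth targets.

## 3 Federated Learning with an Anchored Newton Method

Fix anchors $Z=\{z_1,\dots,z_n\}\subset\mathcal X$. Let $\mathcal H_Z$ be the span of their features and $\Pi$ the orthogonal projection onto it. For $\nu\in\mathbb R_+^n$ put

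$$G_\nu=\sum_{l=1}^n\nu_l\,\phi(z_l)\otimes\phi(z_l).$$

Let $\eta=1/200$ and $\tau=N\kappa^2/\lambda$. Let $T$ be the least positive integer with $\eta^2T\ge\log(3T\sqrt\tau)$, and set

$$S=\lceil\log_2(3\tau)\rceil,\qquad k=\big\lceil8\eta^{-2}\log(4ST^2n/\delta)\big\rceil.$$

Both $S$ and $T$ are $O(\log\tau)$. The subscript $F$ denotes the Frobenius norm or inner product.

---

**Algorithm 1** `AnchorNewton`

**Phase I (learning the Hessian).** Set $\mu=2^S\lambda$ and $U=\mu I$. Repeat the following stage $S$ times.

1. **Server:** On $\mathcal H_Z$, define
$$J=(2U)^{-1/2},\quad A=J\Pi C_{\mathcal D}J,\quad W_\nu=JG_\nu J,$$
and let $\mathcal K=\{\nu\ge0:\|\nu\|_1\le N,\ W_\nu\preceq I\}$. The unknown operator $A$ is accessed through (1).
2. **Server:** Draw independent $\dim\mathcal H_Z\times k$ matrices $V_1,\dots,V_T$ with i.i.d. Gaussian entries of mean $0$ and variance $1/k$. Set $Y_{0,a}=V_a$ and $Y_{i,a}=0$ for $i\ge1$.
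3. For $s=1,\dots,T$:
   - **Server:** Let $\nu_s$ be the maximizer of least Euclidean norm of $\sum_{i\ge1}\langle Y_{i+1,s},W_\nu Y_{i,s}\rangle_F$ over $\nu\in\mathcal K$.
   - **One round:** Obtain $AY_{i,a}$ for all $0\le i<s<a\le T$. For these indices, update simultaneously
   $$Y_{i+1,a}\leftarrow Y_{i+1,a}+\eta(A-W_{\nu_s})Y_{i,a}.$$
4. **Server:** Set $\bar\nu=\frac1T\sum_s\nu_s$, then $\mu\leftarrow\mu/2$ and $U\leftarrow G_{\bar\nu}+\mu I$.

**Phase II (Newton steps).** Set $\tilde w^{(0)}=0$. For $i=1,\dots,q$, obtain $\tilde w^{(i)}$ by starting at $w=0$ and performing $t$ steps
$$w\leftarrow w-U^{-1}\big(g(w)-\lambda\tilde w^{(i-1)}\big).$$

**Output:** $\bar f^t=f_{\tilde w^{(q)}}$.

---

The matrices $Y_{i,a}$ are sketches of the coefficients of the polynomial $\prod_s\big(I+\eta\zeta(A-W_{\nu_s})\big)$ in $\zeta$. The choice of $\nu_s$ keeps these coefficients small, which forces the average of the $W_{\nu_s}$ to be close to $A$. Batch $V_a$ is updated from the start but is first used for a decision at step $a$. It is therefore independent of the earlier decisions.

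**Computational complexity.** The algorithm uses at most $ST+qt+1$ rounds and $ST^3k+qt+1$ gradients per client. Clients only evaluate gradients. The server solves $ST$ semidefinite programs in $n$ variables.

## 4 Main Results

### 4.1 Notations and Assumptions

Let $C$ and $C_j$ be the expectations of $\phi(x)\otimes\phi(x)$ under $\rho$ and $\rho_j$, and put $C_\lambda=C+\lambda I$. Let $L$ be the kernel integral operator on $L^2(\rho_X)$. The heterogeneity measures of [FN] are $\Delta_{\mathcal D_j}=\|C-C_j\|$ and $\Delta_{f_j}=\|f^*-f_j^*\|$, where $f_j^*$ is the regression function of $\rho_j$.

**Assumption 1** (Capacity). For some $Q>0$ and $\gamma\in[0,1]$, we have $\mathcal N(\lambda):=\operatorname{Tr}(CC_\lambda^{-1})\le Q^2\lambda^{-\gamma}$ for all $\lambda\in(0,1)$.

**Assumption 2** (Source). For some $r,R>0$, we have $f^*=L^rh$ with $\|h\|_2\le R$.

These are the assumptions of [FN], without its capacity conditions on the individual clients.

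**Assumption 3** (Anchors). One of the following holds.

**(A)** $\mathcal X$ lies in the unit ball of $\mathbb R^d$, and $\|\phi(x)-\phi(x')\|\le\Lambda\|x-x'\|^\alpha$ for some $\alpha\in(0,1]$ and $\Lambda\ge1$. In this case $Z$ is a maximal $\epsilon$-separated subset of $\mathcal X$, where $\Lambda\epsilon^\alpha=\eta\sqrt\lambda/3$.

**(B)** For one client $j$, there are $\Gamma\ge1$ and a measurable $\omega:\mathcal X\to[0,\Gamma]$ such that

$$\big\|C_\lambda^{-1/2}\big(\mathbb E_{\rho_j}[\omega\,\phi\otimes\phi]-C\big)C_\lambda^{-1/2}\big\|\le\frac\eta5,\qquad N_j\ge\frac{c_0\Gamma\kappa^2}{\lambda}\log\frac N\delta,$$

where $c_0$ is a large absolute constant. In this case client $j$ acts as the server and uses its own inputs as $Z$. It need not know $\omega$ or $\Gamma$.

Condition (A) places no restriction on the distributions. After rescaling, it holds on bounded domains for Gaussian, Laplace, Matérn and polynomial kernels, for random Fourier features, and for Lipschitz frozen backbones.

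Condition (B) places no restriction on the input space. With $\omega\equiv1$, it covers the regime $\Delta_{\mathcal D_j}\lesssim\lambda$, $N_j\gtrsim1/\lambda$ of [FN], up to constants and a logarithm, and asks this of only one client. With $\omega=d\rho_X/d\rho_{j,X}$, it allows large covariate shifts.

Constants hidden in $\lesssim$ depend only on $r,\gamma,\kappa,B,Q,R$.

### 4.2 Error Decomposition

As in [FN], we split the error into a federated part and a centralized part:

$$\|\bar f^t-f^*\|_2\le\|\bar f^t-f_{\mathcal D,\lambda}\|_2+\|f_{\mathcal D,\lambda}-f^*\|_2.\tag{3}$$

**Definition 1.** The set $Z$ is *adequate* for the sample if there is $\nu^*\ge0$ with $\|\nu^*\|_1\le N$ such that $G_*=G_{\nu^*}$ satisfies

$$\pm(C_{\mathcal D}-G_*)\preceq\eta(G_*+\lambda I).$$

**Theorem 1.** *Fix any sample, any partition of it, and any adequate $Z$. With probability at least $1-\delta$ over the algorithm's randomness, Phase I returns $U$ with $\|I-H^{1/2}U^{-1}H^{1/2}\|\le2/5$, and for every $t$*

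$$\sup_{x\in\mathcal X}|\bar f^t(x)-f_{\mathcal D,\lambda}(x)|\le q\,2^{q-t}\,B\kappa\lambda^{-1/2}.$$

The result does not rely on encoding information in exact real numbers.

**Proposition 1** (Rounded messages). *Let $M<\infty$ and $\xi=\lambda\delta/(4^{T+1}STM)$. Suppose each query $w$ is answered by a deterministic function of $w$ and the data, with error at most $\xi(1+\|w\|)$. Then Theorem 1 holds with probability $1-2\delta$ and an additional error $O_{q,B}(1/N)$. In particular, $O(\log(\tau M/\delta))$ bits per transmitted coordinate suffice for fixed $q$ and $B$.*

### 4.3 Heterogeneous Setting

**Theorem 2.** *Let $r>0$, $2r+\gamma\ge1$, $\lambda=N^{-1/(2r+\gamma)}$, $q=\lceil r\rceil$ and $\delta\in(0,1/3)$. Under Assumptions 1–3, with probability at least $1-3\delta$,*

$$\|\bar f^t-f^*\|_2\lesssim2^{-t}\lambda^{-1/2}+P_N\,N^{-\frac r{2r+\gamma}}\log\frac2\delta,\qquad P_N=1+\frac{\log(N/\delta)}{N\lambda}.$$

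*For $t=\lceil\log_2N\rceil$, the second term dominates and the algorithm uses $O(\log^2N)$ rounds. The total number of gradients per client is*

$$O\Big(\Big(\frac d\alpha\log(\Lambda N)+\log\frac1\delta\Big)\log^4N\Big)\ \text{ under (A)},\qquad O\Big(\log\frac N\delta\,\log^4N\Big)\ \text{ under (B)}.$$

*The constants in these counts depend only on $r$ and $\kappa$.*

Under (A), none of $m$, $N_j$, $\Delta_{\mathcal D_j}$ and $\Delta_{f_j}$ appears in the theorem. Clients may have disjoint supports, conflicting regression functions, or a single example each. The result also improves the homogeneous bound of [FN], which needs $N_j\gtrsim N^{1/(2r+\gamma)}$.

**Remark 1** (The centralized term). For $2r+\gamma>1$ and fixed $\delta$, $P_N$ is bounded, and we obtain the minimax rate $N^{-r/(2r+\gamma)}$ (Caponnetto & De Vito, 2007; Blanchard & Mücke, 2018). On the boundary $2r+\gamma=1$, $P_N$ is logarithmic. The corresponding random factor appears in Proposition 6 of [FN] and is later absorbed into a constant there. By Theorem 1, any sharper centralized bound transfers to our method.

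**Remark 2** (Costs). Where FedNewton already contracts, it uses less communication by logarithmic factors. Under (A), the number of anchors can be $N^{O(d/\alpha)}$, so the server's programs have polynomial size only for fixed $d$. Under (B), $n\le N$. We have not optimized the constants, which are large.

### 4.4 Lower Bounds

In a *span method*, client $j$ starts from $b_j$. Between exchanges, it may form linear combinations of the vectors it holds and apply any bounded function of $C_{\mathcal D_j}$ to them. An exchange shares all vectors among all parties, and the output lies in their span. This class contains FedNewton with any damping or momentum. It also contains full-batch FedAvg, FedProx and locally preconditioned conjugate gradients started at zero.

**Theorem 3.** *Fix $r>0$ and $\gamma\in(0,1]$. There are a Lipschitz feature map on $[0,1]$ and a constant $c>0$ with the following property. For every large even $N$, there are two clients with $N/2$ examples each, satisfying Assumptions 1 and 2 with $B=R=\kappa=1$ and $Q^2=3$, on which every span method with at most $N^c$ exchanges has*

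$$\|\hat f-f^*\|_2\ge N^{-\frac r{2(2r+\gamma)}}\quad\text{almost surely}.$$

These instances satisfy (A). Hence the gain in Theorem 2 cannot come from a better analysis of FedNewton.

**Theorem 4.** *Fix $r>0$ and $\gamma\in(0,1]$, and let $\phi(x)=x$ on the unit ball of $\mathbb R^d$. There are constants $c,d_0$ such that the following holds whenever $d\ge d_0$ and $d$ divides $N$. Consider any randomized protocol that sees the data only through at most $d/2-2$ global gradients and outputs some $f_{\hat w}$. There is an instance satisfying Assumptions 1 and 2 with $B=R=Q=1$ on which $\|f_{\hat w}-f^*\|_2\ge d^{-c}$ with probability at least $1/2$.*

Thus, for $d$ up to a small power of $N$, the gradient count in Theorem 2(A) is optimal up to logarithmic factors.

## 5 Compared with Related Work

Table 1 lists sufficient conditions for the centralized rate. Local sample sizes are given up to logarithmic factors.

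**Table 1.** Conditions and communication, with $\lambda=N^{-1/(2r+\gamma)}$.

| Method | Covariate shift | Local size | Rounds | Vectors per client |
|---|---|---|---|---|
| Lin et al. (2020) | none | $1/\lambda$ | $O(\log N)$ | $O(\log N)$ |
| FedNewton [FN] | $\Delta_{\mathcal D_j}\lesssim\lambda$ | $1/\lambda$ | $O(\log N)$ | $O(\log N)$ |
| Hendrikx et al. (2020) | none | any | $\tilde O(1+(N_j\lambda)^{-1/2})$ | same as rounds |
| Accelerated gradient | any | any | $\tilde O(\lambda^{-1/2})$ | same as rounds |
| Full Hessians (e.g. Alsulaimawi, 2026) | any | any | $1$ | $O(M)$ |
| **Theorem 2(A)** | **any** | **any** | $O(\log^2N)$ | $O(d\log^5N)$ |

**Compared with Newton-type methods.** FedNewton uses the update of DANE for quadratics (Shamir et al., 2014), GIANT (Wang et al., 2018) and Lin et al. (2020). These methods, like that of Hendrikx et al. (2020), rely on a local Hessian resembling the global one. Theorem 3 adapts the chain construction of Arjevani & Shamir (2015) to our statistical assumptions. Our method escapes that bound because the anchors supply directions outside the span of the clients' messages. Newton-Learn (Islamov et al., 2021) also learns weights of rank-one terms, but its server has access to training inputs.

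**Compared with matrix-dictionary recovery.** Jambulapati et al. (2023, Theorem 7) is the closest technical precedent. They recover a spectral approximation from the cone of a known dictionary using polylogarithmically many matrix-vector products. We take from their work the problem formulation, the gradual reduction of a regularizer, and the use of sketches inside a multiplicative update. Their bound is polynomial in the logarithms of the dictionary size and the dimension, which for a net means polynomial in $d\log N$. Our number of rounds is independent of both quantities, and our number of products has the optimal linear dependence on $d$.

Recomputing a sketched matrix exponential would cost several rounds per update, whereas our ordered product costs one. Products applied to random vectors appear in the cut-matching game of Khandekar et al. (2009). Our passage from products to sums adapts the complex interpolation behind the multivariate Golden–Thompson inequality (Sutter et al., 2017; Garg et al., 2018). Theorem 4 uses the Gaussian conditioning idea of Braverman et al. (2020).

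**Compared with sharing data.** If clients may disclose input points, they can upload weighted subsamples that approximate their Hessians (Batson et al., 2012). We retain the restriction of [FN] that examples are not uploaded. Like [FN], we claim no formal privacy guarantee.

## 6 Conclusion and Future Work

For Hölder feature maps on a domain of fixed dimension, optimal federated kernel regression needs only polylogarithmically many aggregated gradients, however the data are distributed among the clients. We do not know whether $O(\log N)$ rounds suffice, or whether the server's exponential dependence on $d$ under (A) can be avoided. Non-quadratic losses are another natural direction.

## A Proofs

### A.1 Preliminaries

We use four standard facts. Here $c_1$ is an absolute constant.

**(F1)** (Pinelis, 1994.) Let $\xi_1,\dots,\xi_N$ be independent vectors in a Hilbert space, with $\|\xi_i\|\le a$ and $\frac1N\sum_i\mathbb E\|\xi_i\|^2\le\sigma^2$. With probability at least $1-\delta$,
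$$\Big\|\frac1N\sum_i(\xi_i-\mathbb E\xi_i)\Big\|\le c_1\Big(\frac aN+\frac\sigma{\sqrt N}\Big)\log\frac2\delta.$$

**(F2)** (A consequence of Minsker, 2017.) Consider at most $N$ independent positive operators $\Xi_i$ of rank at most one, with $\|\Xi_i\|\le a$ and $\|\sum_i\mathbb E\Xi_i\|\le2$. For $\varepsilon\in(0,1]$,
$$\mathbb P\Big(\Big\|\sum_i(\Xi_i-\mathbb E\Xi_i)\Big\|>\varepsilon\Big)\le c_1Ne^{-\varepsilon^2/(c_1a)}.$$

**(F3)** (Chi-square tail bound.) For a Gaussian matrix $V$ as in Algorithm 1 and a fixed vector $v$,
$$\mathbb P\big(\big|\|V^\top v\|^2-\|v\|^2\big|>\eta\|v\|^2\big)\le2e^{-k\eta^2/8}.$$

**(F4)** (See Bhatia, 1997.) Let $0\preceq D,D'\preceq\kappa^2I$. If $0<a\le1$, then $\|D^a-D'^a\|\le\|D-D'\|^a$. If $a>1$, then $\|D^a-D'^a\|\le a\kappa^{2a-2}\|D-D'\|_F$.

The next lemma converts a bound on an ordered product into a bound on a sum.

**Lemma 1.** *Let $E_1,\dots,E_T$ be real symmetric matrices of norm at most one, and let $F(z)=(I+zE_T)\cdots(I+zE_1)$. If $\|F(z)\|\le e^a$ for all complex $z$ with $|z|=\eta$, then*
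$$\Big\|\sum_sE_s\Big\|\le\frac4{\pi\eta}\Big(a+\frac{T\eta^2}2\Big).$$

*Proof.* Negating all the $E_s$ preserves the hypothesis. We may therefore assume that $\sigma=\|\sum_sE_s\|$ is an eigenvalue of the sum, with real unit eigenvector $u$. The entire function
$$\varphi(z)=e^{Tz^2/2}\,u^\top F(z)u$$
satisfies $\varphi(0)=1$ and $\varphi'(0)=\sigma$.

For real $y$, we have $\|I+\mathrm iyE_s\|\le\sqrt{1+y^2}\le e^{y^2/2}$, so $|\varphi(\mathrm iy)|\le1$. On $|z|=\eta$, we have $\log|\varphi|\le a+T\eta^2/2$.

On the half-disc $\{|z|<\eta,\ \operatorname{Re}z>0\}$, the function $\frac4\pi\operatorname{Re}\arctan(z/\eta)$ is bounded and harmonic. Its boundary values are $1$ on the open arc and $0$ on the open diameter. The function $\log|\varphi|$ is subharmonic and bounded above there. The maximum principle, with the two corners as exceptional points, gives
$$\log|\varphi(x)|\le\Big(a+\frac{T\eta^2}2\Big)\frac4\pi\arctan\frac x\eta\qquad(0<x<\eta).$$
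Divide by $x$ and let $x\downarrow0$. ∎

### A.2 Estimating the Federated Error

Fix the data and an adequate $Z$. Within a stage, put $E_s=A-W_{\nu_s}$ and define matrices $X_i^s$ by

$$(I+\eta\zeta E_s)\cdots(I+\eta\zeta E_1)=\sum_{i\ge0}\zeta^iX_i^s.$$

Thus $X_0^s=I$, $X_i^s=0$ for $i>s$, and $X_{i+1}^s=X_{i+1}^{s-1}+\eta E_sX_i^{s-1}$. At the start of step $s$, we have $Y_{i,a}=X_i^{s-1}V_a$ for every $a\ge s$.

Define the potential $\Psi_s=\sum_{i\ge1}\|X_i^s\|_F^2$. Omitting $i=0$ keeps it independent of the dimension. At step $s$, abbreviate $X_i=X_i^{s-1}$ and set

$$\ell(E)=\sum_{i\ge1}\langle X_{i+1},EX_i\rangle_F,\qquad\hat\ell(E)=\sum_{i\ge1}\langle X_{i+1}V_s,EX_iV_s\rangle_F.$$

The algorithm maximizes $\hat\ell(W_\nu)$ over $\mathcal K$. By Cauchy–Schwarz, $|\ell(E)|\le\|E\|\Psi_{s-1}$.

**Lemma 2.** *With probability at least $1-\delta$, at every step of every stage,*

$$\sup_{\nu\in\mathcal K}|\hat\ell(W_\nu)-\ell(W_\nu)|\le\eta\Psi_{s-1}.\tag{4}$$

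*Proof.* Condition on the earlier stages. By induction, $\nu_1,\dots,\nu_{s-1}$ depend only on $V_1,\dots,V_{s-1}$. Hence the $X_i$ are independent of $V_s$.

Let $\psi_l=J\phi(z_l)$ and $v_{i,l}=X_i^\top\psi_l$. Apply (F3) to the vectors $v_{i+1,l}\pm v_{i,l}$ for $1\le i\le T$ and $l\le n$. Over all $ST$ steps, the failure probability is at most $4ST^2ne^{-k\eta^2/8}\le\delta$. Outside the failure event, polarization gives

$$\big|\langle V_s^\top v_{i+1,l},V_s^\top v_{i,l}\rangle-\langle v_{i+1,l},v_{i,l}\rangle\big|\le\frac\eta2\big(\|v_{i+1,l}\|^2+\|v_{i,l}\|^2\big).$$

Multiply by $\nu_l\ge0$ and sum over $i$ and $l$. Since $W_\nu=\sum_l\nu_l\psi_l\psi_l^\top\preceq I$, we obtain

$$|\hat\ell(W_\nu)-\ell(W_\nu)|\le\eta\sum_{i\ge1}\operatorname{Tr}(X_i^\top W_\nu X_i)\le\eta\Psi_{s-1}.\qquad∎$$

**Lemma 3.** *On the event of Lemma 2, the following holds initially and after every stage:*

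$$\tfrac34(G_*+\mu I)\preceq U\preceq\tfrac54(G_*+\mu I).\tag{5}$$

*Proof.* Initially $U=\mu I$ and $\|G_*\|\le N\kappa^2\le\mu/3$, so (5) holds. On $\mathcal H_Z^\perp$ it is always trivial. Suppose it holds at the start of a stage.

*Step 1: norm bounds.* By (5), $J(G_*+\mu I)J\preceq\frac23I$, so $\nu^*\in\mathcal K$. Adequacy and $\mu\ge\lambda$ give $\|A-W_{\nu^*}\|\le\eta$, and hence $0\preceq A\preceq I$. Therefore $\|E_s\|\le1$. Since $\|J\|^2\le1/(2\lambda)$,

$$\|E_s\|_F^2\le\operatorname{Tr}A+\operatorname{Tr}W_{\nu_s}\le\frac{(1+N)\kappa^2}{2\lambda}\le\tau.$$

*Step 2: growth of the potential.* The choice of $\nu_s$ and (4) imply $\ell(W_{\nu^*})-\ell(W_{\nu_s})\le2\eta\Psi_{s-1}$. Also $\ell(A-W_{\nu^*})\le\eta\Psi_{s-1}$. Thus

$$\ell(E_s)\le3\eta\Psi_{s-1}.\tag{6}$$

Expanding the recursion for the coefficients gives

$$\Psi_s=\Psi_{s-1}+2\eta\langle X_1,E_s\rangle_F+\eta^2\|E_s\|_F^2+2\eta\,\ell(E_s)+\eta^2\sum_{i\ge1}\|E_sX_i\|_F^2.$$

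Using (6) and $2\eta\langle X_1,E_s\rangle_F\le\eta^2\Psi_{s-1}+\tau$, we get

$$\Psi_s\le(1+8\eta^2)\Psi_{s-1}+(1+\eta^2)\tau\le(1+8\eta^2)\Psi_{s-1}+2\tau.\tag{7}$$

As $\Psi_0=0$, it follows that $\Psi_T\le2\tau Te^{8\eta^2T}$.

*Step 3: from the product to the average.* For $|z|=\eta$, the definition of $T$ yields

$$\|F(z)\|\le1+\sqrt{T\Psi_T}\le3T\sqrt\tau\,e^{4\eta^2T}\le e^{5\eta^2T}.$$

Lemma 1 gives $\|A-W_{\bar\nu}\|\le22\eta/\pi\le8\eta$. Hence $\|W_{\bar\nu}-W_{\nu^*}\|\le9\eta\le1/20$. Multiplying on both sides by $J^{-1}$,

$$\pm(G_{\bar\nu}-G_*)\preceq\tfrac1{10}U\preceq\tfrac18(G_*+\mu I)\preceq\tfrac14\big(G_*+\tfrac\mu2I\big).$$

This is (5) for the updated $U$ and $\mu$. ∎

*Proof of Theorem 1.* After $S$ stages, $\mu=\lambda$. Adequacy and (5) give
$$\tfrac45(1-\eta)U\preceq H\preceq\tfrac43(1+\eta)U,$$
which proves the first claim. In particular, each Newton step at least halves the distance to its fixed point in the norm $\|w\|_H=\|H^{1/2}w\|$.

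We have $\|H^{-1}b\|_H\le B$, and $\lambda H^{-1}$ is nonexpansive in this norm. Thus $\|w^{(i)}\|_H\le iB$. Let $e_i=\|\tilde w^{(i)}-w^{(i)}\|_H$. The fixed point $H^{-1}(b+\lambda\tilde w^{(i-1)})$ of the $i$-th loop is within $e_{i-1}$ of $w^{(i)}$. Therefore

$$e_i\le e_{i-1}+2^{-t}(iB+e_{i-1})\le2e_{i-1}+2^{-t}qB,$$

and $e_q\le q2^{q-t}B$. Finally, $|f_w(x)|\le\kappa\lambda^{-1/2}\|w\|_H$ for every $w$ and $x$. ∎

*Proof of Proposition 1.* By (1), a product $Av$ is computed with error at most $\xi'\|v\|$, where $\xi'=2\xi/\lambda\le1$. Define $X_i^s$ using the exact $A$ and the weights actually chosen. These weights still depend only on the batches already used, so Lemma 2 is unchanged. By Markov's inequality, with probability $1-\delta$ all batches satisfy $\|V_a\|_F^2\le STM/\delta$.

Consider a stage that starts with (5), so that $\|E_s\|\le1$. Stack the matrices $(Y_{i,a})_{i\ge0}$. By induction on $s$, the exact and the computed stacks have Frobenius norm at most $2^s\|V_a\|_F$ after $s$ updates, and they differ by at most $2^s\xi'\|V_a\|_F$. Uniformly on $\mathcal K$, the computed objective therefore differs from $\hat\ell(W_\nu)$ by at most
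$$2\cdot4^T\xi'\,STM/\delta=1.$$
This adds $2$ to the right side of (6). Since $(1+\eta^2)\tau+4\eta\le2\tau$, the last bound in (7) remains valid, and so does Lemma 3.

In Phase II, the gradient error changes one step by at most $2(\xi/\lambda)(1+\|w\|_H)$ in the $H$-norm. If $w_\circ$ is the fixed point and $e=\|w-w_\circ\|_H$, the next error is at most
$$\tfrac25e+2(\xi/\lambda)(1+\|w_\circ\|_H+e)\le\tfrac12e+2(\xi/\lambda)(1+\|w_\circ\|_H).$$
Summing the geometric series in each loop adds $O_{q,B}(\xi/\lambda)$ to the bound on $e_q$. Since $4^T\ge\tau$, we have $\xi/\lambda\le1/\tau$, so the additional uniform error is $O_{q,B}(1/N)$.

Finally, $\log(1/\xi)=O(\log(\tau M/\delta))$, and all transmitted vectors have norm polynomial in $\tau$. Rounding the queries and the local gradients coordinatewise gives the bit count. ∎

### A.3 Estimating the Centralized Excess Risk

This is the standard integral operator argument. We include it because the observations are not identically distributed. It uses only their independence and the identity $\frac1N\sum_i\mathbb E\,h(x_i,y_i)=\int h\,d\rho$.

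**Lemma 4.** *Under Assumptions 1 and 2 and the parameter choices of Theorem 2, with probability at least $1-\delta$,*
$$\|f_{\mathcal D,\lambda}-f^*\|_2\lesssim P_N\lambda^r\log(2/\delta).$$

*Proof.* Write $u=\log(2/\delta)$, and note that $N\lambda\ge1$ and $1/N=\lambda^{2r+\gamma}$. We use at most three concentration events, each with failure probability $\delta/3$.

Put $\lambda'=\lambda+c\kappa^2\log(N/\delta)/N$ for a large absolute constant $c$. Apply (F2) with $\varepsilon=1/2$ to the operators $\frac1N(C+\lambda'I)^{-1/2}\big(\phi(x_i)\otimes\phi(x_i)\big)(C+\lambda'I)^{-1/2}$. This gives
$$C_\lambda\preceq C+\lambda'I\preceq2(C_{\mathcal D}+\lambda'I)\preceq2(\lambda'/\lambda)H.$$
Hence $P:=\|C_\lambda^{1/2}H^{-1}C_\lambda^{1/2}\|\lesssim P_N$.

*Case $r\le1$.* Let $w_\lambda=C_\lambda^{-1}\mathbb Eb$ and $f_\lambda=f_{w_\lambda}$. Spectral calculus and Assumption 2 give $\|f_\lambda-f^*\|_2\le R\lambda^r$ and $\|w_\lambda\|\lesssim1+\lambda^{r-1/2}$. Set
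$$\xi_i=C_\lambda^{-1/2}\phi(x_i)\big(y_i-f_\lambda(x_i)\big).$$
Since $\mathbb E(b-C_{\mathcal D}w_\lambda)=\lambda w_\lambda$,

$$w^{(1)}-w_\lambda=H^{-1}C_\lambda^{1/2}\,\frac1N\sum_i(\xi_i-\mathbb E\xi_i).$$

We have $\|\xi_i\|\lesssim\lambda^{-1/2}+\lambda^{r-1}$. Splitting $y-f_\lambda=(y-f^*)+(f^*-f_\lambda)$ gives

$$\frac1N\sum_i\mathbb E\|\xi_i\|^2\le8B^2\mathcal N(\lambda)+2\kappa^2R^2\lambda^{2r-1}.$$

By (F1), $N\lambda\ge1$ and $r+\gamma\ge1/2$, the centered average has norm $\lesssim u\lambda^r$. Since $\|f_w\|_2\le\|C_\lambda^{1/2}w\|$, we conclude that $\|f_{\mathcal D,\lambda}-f_\lambda\|_2\lesssim Pu\lambda^r$.

*Case $r>1$.* Now $f^*=f_{w^*}$ with $w^*=C^av$, where $a=r-\frac12$ and $\|v\|\le R$. By (2),

$$w^{(q)}-w^*=\sum_{i=1}^q\lambda^{i-1}H^{-i}(b-C_{\mathcal D}w^*)-\lambda^qH^{-q}C^av.$$

The operator sum is positive and at most $qH^{-1}$, and $b-C_{\mathcal D}w^*$ has mean zero. The preceding use of (F1), with $f^*$ in place of $f_\lambda$, shows that the first term contributes $\lesssim Pu\lambda^r$. Because $q\ge r$, the second contributes at most

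$$RP^{1/2}\|\lambda^qH^{1/2-q}C^a\|\le RP^{1/2}\big(\lambda^r+\lambda^{1/2}\|C^a-C_{\mathcal D}^a\|\big).$$

By (F1), $\|C-C_{\mathcal D}\|_F\lesssim uN^{-1/2}\le u\lambda^r$. By (F4), $\|C^a-C_{\mathcal D}^a\|\lesssim u\lambda^{r\min(a,1)}\le u\lambda^a$. This proves the claim. ∎

### A.4 Excess Risk Bounds for AnchorNewton

*Proof of Theorem 2.* We first show that $Z$ is adequate.

Under (A), assign each $x_i$ to an anchor within distance $\epsilon$, and let $\nu_l^*$ be the fraction of the points assigned to $z_l$. For $w\in\mathcal H$, put
$$a=\langle w,C_{\mathcal D}w\rangle^{1/2},\qquad a_*=\langle w,G_*w\rangle^{1/2},\qquad\sigma=\sqrt\lambda\|w\|.$$
The triangle inequality gives $|a-a_*|\le\eta\sigma/3$. Hence

$$|a^2-a_*^2|\le\frac{\eta\sigma}3\Big(2a_*+\frac{\eta\sigma}3\Big)\le\eta(a_*^2+\sigma^2).$$

Thus $Z$ is adequate for every sample. A volume comparison gives $n\le(3/\epsilon)^d$, so $\log n=O(\frac d\alpha\log(\Lambda N))$.

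Under (B), give the anchor $x\in\mathcal D_j$ the weight $\omega(x)/N_j$. The total weight is at most $\Gamma\le N$, and $n\le N$. Apply (F2) with $\varepsilon=\eta/5$ to the summands of $G_*$ and of $C_{\mathcal D}$, each conjugated by $C_\lambda^{-1/2}$. In both cases the summands have norm at most $\Gamma\kappa^2/(\lambda N_j)$. For $c_0$ large, with probability at least $1-\delta$,

$$\pm(G_*-C)\preceq\tfrac{2\eta}5C_\lambda,\qquad\pm(C_{\mathcal D}-C)\preceq\tfrac\eta5C_\lambda.$$

Consequently,
$$\pm(C_{\mathcal D}-G_*)\preceq\frac{3\eta/5}{1-2\eta/5}(G_*+\lambda I)\preceq\eta(G_*+\lambda I).$$

Apply Theorem 1 conditionally on the data, and combine it with Lemma 4 and (3). This gives the risk bound. For $t=\lceil\log_2N\rceil$, we have $2^{-t}\lambda^{-1/2}\le N^{-1/2}\le\lambda^r$. Since $\tau\le\kappa^2N^2$, we have $S,T=O(\log N)$ and $k=O(\log(nN/\delta))$. The communication bounds follow from the counts in Section 3. ∎

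### A.5 Lower Bounds

*Proof of Theorem 3.* Let $a=\max(2,1/\gamma)$. Let $(e_i)_{i\ge1}$ be an orthonormal basis of $\mathcal H$, and put $e_0=0$. Define
$$\phi(1/i)=i^{-a}(e_i-e_{i-1}),\qquad\phi(0)=0,$$
and interpolate affinely. The map is Lipschitz because $a\ge2$, and its norm is at most one.

Let $K$ be even. Client 1 samples uniformly from the points $1/i$ with $i\le K$ odd, and client 2 from those with $i\le K$ even. The label is $\beta=K^{-r(2a+3)}$ at $x=1$ and zero elsewhere.

Separating the first $h=\lfloor\lambda^{-\gamma}\rfloor$ points from the rest gives
$$\mathcal N(\lambda)\le h+2(h+1)^{-2a}/\lambda\le3\lambda^{-\gamma}.$$
Let $\mathcal E_i=\operatorname{span}(e_1,\dots,e_i)$. For $w\in\mathcal E_K$, with the convention $w_0=0$,

$$\langle w,Cw\rangle\ge K^{-2a-1}\sum_{i\le K}(w_i-w_{i-1})^2\ge K^{-2a-3}\|w\|^2.$$

So all $K$ eigenvalues of $L$ are at least $K^{-2a-3}$, and Assumption 2 holds with $R=1$.

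Every function of $C_{\mathcal D_1}$ preserves $\mathcal E_i$ for odd $i$, and every function of $C_{\mathcal D_2}$ preserves $\mathcal E_i$ for even $i$. Also $b_1\in\mathcal E_1$ and $b_2=0$. After $s$ exchanges and any local work, all vectors therefore lie in $\mathcal E_{s+1}$.

If $s\le K-2$, the output has $w_K=0$. The $K$ numbers $w_i-w_{i-1}-\beta\mathbf 1_{i=1}$ then sum to $-\beta$, so their squares sum to at least $\beta^2/K$. It follows that
$$\|f_w-f^*\|_2\ge K^{-a-1}\beta.$$
Choose an even $K\in[N^c+2,N^c+4]$, where $c>0$ satisfies $c\,(a+1+r(2a+3))<r/(4r+2\gamma)$. ∎

*Proof of Theorem 4.* Let $\tilde\Omega=[\zeta,\Omega]$ be a standard Gaussian $d\times(d+1)$ matrix with first column $\zeta$. Put
$$a=d^{-1-1/(2\gamma)},\qquad\beta=d^{-1/2}(a^2d^{-3})^r.$$
Client $j\in[d]$ holds $N/d$ copies of the point $(x_j,y_j)=(a\Omega_{j\cdot},\beta\zeta_j)$.

Let $\mathcal G$ be the event that all entries of $\tilde\Omega$ are at most $\sqrt d$ in absolute value and $\sigma_{\min}(\Omega)\ge1/d$. Its probability tends to one, because $\sqrt d\,\sigma_{\min}(\Omega)$ has a limit law with no atom at zero (Edelman, 1988).

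On $\mathcal G$, we have $\|x_j\|^2\le d^{-1/\gamma}$, so $\mathcal N(\lambda)\le\min(d,d^{-1/\gamma}/\lambda)\le\lambda^{-\gamma}$. The eigenvalues of $L$ are at least $a^2d^{-3}$, and $|y_j|\le(a^2d^{-3})^r$. Hence all the assumptions hold on $\mathcal G$. Off $\mathcal G$, extend the protocol arbitrarily within its query budget.

With $v(w)=(-\beta,aw)\in\mathbb R^{d+1}$, we have

$$g(w)=\frac ad\Omega^\top\tilde\Omega v(w)+\lambda w,\qquad\|f_w-f^*\|_2^2=\frac1d\|\tilde\Omega v(w)\|^2.$$

Fix the protocol's random seed and treat its output as one more query. Orthonormalize the vectors $v(w)$ as they are queried, and pad them to $s=\lfloor d/2\rfloor$ vectors $v_1,\dots,v_s$ spanning a subspace $\mathcal E$.

At step $i$, reveal $\tilde\Omega v_i$ and $\tilde\Omega^\top u_i$, where $u_1,u_2,\dots$ is the Gram–Schmidt orthonormalization of $\tilde\Omega v_1,\tilde\Omega v_2,\dots$. This information determines all the answers. Each step reveals one column and one row of the remaining block, in directions determined by what is already known. By rotation invariance, the unrevealed block stays conditionally standard Gaussian. In the resulting orthonormal bases,

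$$\tilde\Omega=\begin{pmatrix}\Theta&*\\0&\Omega'\end{pmatrix}.$$

Here $\Theta$ is upper triangular with $\Theta_{ii}^2\sim\chi^2_{d-i+1}$, and $\Omega'$ is a standard Gaussian $(d-s)\times(d-s+1)$ matrix.

Let $z$ be a unit null vector of $\tilde\Omega$, and let $\theta$ be the length of its projection onto $\mathcal E^\perp$. The coordinates of $z$ are proportional to the signed maximal minors of $\tilde\Omega$. The Cauchy–Binet formula therefore gives

$$\theta^2=\frac{\det(\Theta)^2\det(\Omega'\Omega'^\top)}{\det(\tilde\Omega\tilde\Omega^\top)}.$$

The Gram determinant of a standard Gaussian $p\times(p+1)$ matrix is distributed as a product of independent variables $\chi^2_2,\dots,\chi^2_{p+1}$. Taking expected logarithms, cancelling terms and applying Jensen's inequality, we get for $d\ge8$

$$\mathbb E\log\theta^{-2}=\mathbb E\log\chi^2_{d+1}-\mathbb E\log\chi^2_{d-s+1}\le\log\frac{d+1}{d-s-1}\le\log3.$$

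By Markov's inequality, $\theta\ge3^{-5}$ with probability at least $0.9$.

Every $v\in\mathcal E$ is at distance at least $\theta\|v\|$ from the line through $z$. The smallest nonzero singular value of $\tilde\Omega$ is at least $\sigma_{\min}(\Omega)$, and $\|v(\hat w)\|\ge\beta$. Thus, for large $d$, with probability at least $0.8$ the event $\mathcal G$ holds and

$$\|f_{\hat w}-f^*\|_2\ge3^{-5}d^{-3/2}\beta\ge d^{-c}.$$

Averaging over the seed and over $\tilde\Omega$ yields a fixed instance in $\mathcal G$ on which this error occurs with probability at least $1/2$. ∎
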